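# The Minimax Dynamic Regret of Online Linear Classification for Every Margin Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin distribution learning holds that the difficulty of classification depends on all the margins of a classifier. This paper determines that dependence for online linear classification in dynamic environments. For every list of signed margins and every path length, we give an explicit formula for the dimension-free minimax dynamic regret under the 0-1 loss. The upper and lower bounds differ by a universal constant, with no logarithmic factors. One algorithm attains the formula in all cases, without knowing the margins, the drift, the noise level or the horizon. The formula improves polynomially on bounds that use a single margin threshold, even when the comparator is fixed. For margins of bounded density, the regret drops from $T^{3/4}$ to the optimal $T^{2/3}$. We also derive minimax excess risk bounds for distributions that drift with unknown function variation.

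## Introduction

Margins are the standard explanation of why linear classifiers can be learned in very high dimension (Novikoff 1962; Schapire et al. 1998). Many authors have argued that the whole margin distribution is more informative than any single margin (Garg, Har-Peled, and Roth 2002; Koltchinskii and Panchenko 2002; Gao and Zhou 2013). This view led to the optimal margin distribution machine (ODM) of Zhang and Zhou (2019).

Zhang, Zhao, and Jin (2020) brought ODM to dynamic environments. Their analysis bounds the dynamic regret of the convex ODM loss by $\widetilde O(\sqrt{TV_T})$, where $V_T$ is the function variation. The margin distribution motivates that loss but does not appear in the bound. The question behind their work therefore remains: *given the margin distribution of a drifting classifier, how many additional mistakes must a learner make?*

The known dimension-free answers use one threshold $\gamma$. Ben-David, Pál, and Shalev-Shwartz (2009) make $L_\gamma+\widetilde O(\sqrt T/\gamma)$ mistakes, where $L_\gamma$ counts the margins of a fixed comparator that are at most $\gamma$. Rakhlin, Sridharan, and Tewari (2015) allow $\gamma$ to be chosen in hindsight. Filmus et al. (2023) show that the optimal regret is $\Theta(\sqrt{LD}+D)$ for Littlestone dimension $D$ and $L$ comparator errors. With $D=\gamma^{-2}$, this approach gives at best a regret of order

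$$\min_{\gamma>0}\ \Big\{(L_\gamma-L_0)+\sqrt{L_\gamma}/\gamma+1/\gamma^2\Big\}.\tag{1}$$

The tight batch bound of Larsen and Schalburg (2025) also uses one threshold. Montasser, Shetty, and Zhivotovskiy (2025) obtain a logarithmic dependence on $1/\gamma$, but their bound grows with the dimension. For drifting comparators, the standard guarantees compete with a convex surrogate (Herbster and Warmuth 2001; Cavallanti, Cesa-Bianchi, and Gentile 2007; Zhang, Lu, and Zhou 2018), which can exceed the error count by $\Omega(T)$. Ma et al. (2026) treat the 0-1 loss under a hard margin and Massart noise.

We answer the question for all margin distributions. Let the comparator have path length $P$. Let $\gamma_1^+\le\gamma_2^+\le\cdots$ be its positive margins and $\gamma_1^-\le\gamma_2^-\le\cdots$ the absolute values of its other margins. Over all comparators that drift no more and have no more margins near zero, the minimax regret is of order

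$$\Psi=\kappa+\sum_{i>\kappa}\frac{\sqrt{(1+P)/i}}{\gamma_i^++\gamma_i^-},\qquad \kappa=\max\big\{i:\ i\,(\gamma_i^+)^2\le 1+P\big\},\tag{2}$$

where the sum runs over the ranks present in both lists.

Thus, without label noise, one order statistic determines the regret. With noise, every rank contributes, in inverse proportion to the gap between the $i$-th margin above zero and the $i$-th margin below it. Errors far from the boundary add the least regret, although convex surrogates penalize them the most. These results are information-theoretic, and we do not claim that our algorithm runs in polynomial time.

The next section fixes the setting. We then describe the algorithm, prove the upper and lower bounds, and derive the excess risk. Examples and open problems close the paper.

## Preliminaries

Vectors are written in bold, $[n]=\{1,\dots,n\}$, and $\bar\Phi(z)$ is the probability that a standard normal variable exceeds $z$. Instances lie on the unit sphere of $\mathbb R^d$. Shorter instances can be lifted to the sphere by one extra coordinate, which changes no margin. Labels lie in $\{-1,1\}$.

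We use two standard facts. For bounded $X$ and probability measures $\rho,\pi$, the Donsker–Varadhan inequality states that $\ln\mathbb E_\pi e^X\ge\mathbb E_\rho X-\mathrm{KL}(\rho\|\pi)$. A sum $Y$ of $n$ independent fair signs satisfies $\mathbb E|Y|\ge\sqrt{n/2}$ (Szarek 1976).

### Dynamic Environments

In round $t$ the learner sees $\boldsymbol x_t$, chooses $q_t\in[-1,1]$, and predicts $1$ with probability $(1+q_t)/2$. The label $y_t$, which may depend on $q_t$, is then revealed.

A *comparator* is a sequence $\boldsymbol u_1,\boldsymbol u_2,\dots$ in the unit ball, chosen in hindsight. Its path length is $\sum_t\|\boldsymbol u_{t+1}-\boldsymbol u_t\|$ and its margins are $m_t=y_t\boldsymbol u_t^\top\boldsymbol x_t$. Put $s_t=1$ if $m_t>0$ and $s_t=-1$ otherwise. The dynamic regret is the learner's expected number of mistakes minus that of the comparator:

$$\text{D-Regret}=\sum_t\frac{1-y_tq_t}{2}-\sum_t\mathbf 1_{[m_t\le0]}=\frac12\sum_t(s_t-y_tq_t).\tag{3}$$

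### Margin Distribution

A *margin profile* $\Gamma$ is a pair of lists

$$0<\gamma_1^+\le\dots\le\gamma_{T_+}^+\le1,\qquad 0\le\gamma_1^-\le\dots\le\gamma_{T_-}^-\le1 .$$

Write $T=T_++T_-$ and $T_0=\min\{T_+,T_-\}$, and define

$$N^\pm(\gamma)=|\{i:\gamma_i^\pm\le\gamma\}|,\qquad \mu(\gamma)=\min\{N^+(\gamma),N^-(\gamma)\}.$$

A comparator *obeys* $(\Gamma,P)$ if its path length is at most $P$ and, for every $\gamma\ge0$, it has at most $N^+(\gamma)$ margins in $(0,\gamma]$ and at most $N^-(\gamma)$ margins in $[-\gamma,0]$. The game then has at most $T$ rounds. Every comparator obeys its own profile and path length.

Throughout, $S=1+P$. We define $\kappa$ and $\Psi=\Psi(\Gamma,P)$ by Eqn. (2), with the sum over $\kappa<i\le T_0$ and with $\kappa=0$ when $T_+=0$.

For every $\gamma>0$ we have the convenient estimate

$$\Psi\le 2N^+(\gamma)+\frac S{\gamma^2}+2\int_\gamma^\infty\frac{\sqrt{S\mu(z)}}{z^2}\,dz.\tag{4}$$

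Indeed, $\kappa\le N^+(\gamma)+S/\gamma^2$, and each summand in Eqn. (2) is below 1. Put $\bar\gamma_i=\max\{\gamma_i^+,\gamma_i^-\}$. At most $N^+(\gamma)$ ranks have $\bar\gamma_i\le\gamma$. For the others, write $1/\bar\gamma_i=\int_{\bar\gamma_i}^\infty z^{-2}dz$ and use $\sum_{i\le\mu(z)}i^{-1/2}\le2\sqrt{\mu(z)}$.

## The Proposed Method

A random vector $\boldsymbol g\sim\mathcal N(2^j\boldsymbol u,\mathbf I)$ usually agrees with $\boldsymbol u$ on instances whose margin is well above $2^{-j}$ in absolute value. Passing from scale $j-1$ to scale $j$ therefore mainly changes predictions near the boundary. We keep candidate learners that learn this correction at each scale, and we add their outputs.

Several ingredients come from earlier work. Gaussian perturbations of a classifier appear in Langford and Shawe-Taylor (2002), and PAC-Bayesian chaining in Audibert and Bousquet (2007). Chaining was made algorithmic by Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). Closest to our design, Livni and Singla (2026) learn sparse corrections with the Prod update of Cesa-Bianchi, Mansour, and Stoltz (2007), in a model where part of the data is previewed. We also use priors over paths (Vovk 1999), Prod anchored at a default prediction (Even-Dar et al. 2008), addition of learners (Cutkosky 2019), and a clipping reduction (Cutkosky and Orabona 2018).

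### Candidate Learner

For integers $j,k\ge1$, let $\pi_{j,k}$ be the law of the following random path $\boldsymbol g_1,\boldsymbol g_2,\dots$, where $\sigma=2^{-j}$ and $\theta=16^{-j}$.

1. Draw an integer $b\ge0$ with probability proportional to $2^{-|b-2k|}$. Cut time into consecutive blocks of length $2^b$.
2. Draw a clock $c_t$ that is constant on each block and zero on the first. At each block boundary it increases by an independent amount, equal to $i\ge0$ with probability $(1-\theta)\theta^i$.
3. Independently, draw $\boldsymbol\xi_0\sim\mathcal N(\mathbf 0,\mathbf I)$ and then $\boldsymbol\xi_i\sim\mathcal N\big((1-\sigma)\boldsymbol\xi_{i-1},(2\sigma-\sigma^2)\mathbf I\big)$ for $i\ge1$. Set $\boldsymbol g_t=\boldsymbol\xi_{c_t}$.

Each $\boldsymbol g_t$ is standard Gaussian.

Candidate $(j,k)$ has learning rate $\lambda=2^{-k}$ and initial stake $\epsilon=2^{-j}$. Its experts are pairs of paths $(\boldsymbol g,\boldsymbol g')$ with prior $\pi=\pi_{j,k}\otimes\pi_{j-1,k}$. The advice and the weight of an expert are

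$$a_t=\frac{\operatorname{sign}(\boldsymbol g_t^\top\boldsymbol x_t)-\operatorname{sign}(\boldsymbol g_t'^\top\boldsymbol x_t)}2,\qquad \beta_t=\prod_{i<t}(1+\lambda y_ia_i).$$

For $j=1$ there is no second path, and the second sign is replaced by 0. The candidate outputs

$$p_t^{j,k}=\frac{\epsilon\,\mathbb E_\pi[\beta_ta_t]}{1-\epsilon+\epsilon\,\mathbb E_\pi[\beta_t]}.\tag{5}$$

Since $\mathbb E_\pi a_t=0$ and $|\beta_t-1|\le2^t\lambda$, we have $|p_t^{j,k}|\le2^{t+1-j-k}$. The outputs are therefore absolutely summable over $(j,k)$.

### Margin Chaining

Algorithm 1 clips the sum of the candidates. A round in which the prediction is correct with probability one is discarded. The other rounds are called *active*, and the time index of the candidates counts only these.

**Algorithm 1** Margin Chaining

1. Set $t\leftarrow1$.
2. Receive an instance and call it $\boldsymbol x_t$. Compute $r_t=4\sum_{j,k\ge1}p_t^{j,k}$.
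3. Output $q_t=\max\{-1,\min\{1,r_t\}\}$. Receive the label and call it $y_t$.
4. If $y_tr_t<1$, update all weights and set $t\leftarrow t+1$. Otherwise discard the example. Return to step 2.

The factor 4 lets each scale compete with *twice* its correction, as well as with zero. The better of these two choices exceeds the true correction's gain by the absolute value of that gain. This surplus will pay for any imbalance between positive and negative margins, so that only $\mu=\min\{N^+,N^-\}$ enters the sum in Eqn. (2).

## Theoretical Analysis

We prove the upper bound, then the matching lower bound, and finally the excess risk bound.

### Dynamic Regret

Fix a data sequence and a comparator obeying $(\Gamma,P)$. Discarded rounds contribute at most zero to Eqn. (3). After they are deleted, the comparator still obeys $(\Gamma,P)$. Number the active rounds $1,\dots,n$. On these rounds $y_tq_t\ge y_tr_t$, so

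$$2\,\text{D-Regret}\le\sum_{t\in[n]}s_t-4\sum_{j\ge1}G_j,\qquad G_j=\sum_{k\ge1}G_{j,k},\qquad G_{j,k}=\sum_{t\in[n]}y_tp_t^{j,k}.\tag{6}$$

From now on, paths are restricted to $[n]$. The first lemma is the usual analysis of Prod.

**Lemma 1.** *For every distribution $\rho$ on the experts of candidate $(j,k)$,*

$$G_{j,k}\ge\mathbb E_\rho\sum_{t\in[n]}\big(y_ta_t-\lambda a_t^2\big)-\frac{\mathrm{KL}(\rho\|\pi)+j\ln2}{\lambda}.$$

*Moreover, $\sum_{k\ge1}\min\{G_{j,k},0\}\ge-8\cdot2^{-j}\sqrt n$.*

*Proof.* Let $F_t$ be the denominator in Eqn. (5). Then $F_1=1$ and $F_{t+1}=F_t(1+\lambda y_tp_t^{j,k})$, so $\lambda G_{j,k}\ge\ln F_{n+1}$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the Donsker–Varadhan inequality gives

$$\ln\mathbb E_\pi\beta_{n+1}\ge\mathbb E_\rho\sum_{t\in[n]}(\lambda y_ta_t-\lambda^2a_t^2)-\mathrm{KL}(\rho\|\pi).$$

The first claim follows from $F_{n+1}\ge\epsilon\,\mathbb E_\pi\beta_{n+1}$.

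Taking $\rho=\pi$ gives $\mathbb E_\pi\beta_{n+1}\ge e^{-\lambda^2n}$, and hence $F_{n+1}\ge1-\epsilon\min\{1,\lambda^2n\}$. As $\epsilon\le1/2$, we get $G_{j,k}\ge-2\epsilon\min\{2^k,2^{-k}n\}$. These minima sum over $k$ to at most $4\sqrt n$. □

Next we show that a path can follow the comparator at scale $j$ at a cost of order $4^jS$. Allowing a small fraction of exceptional rounds is what avoids a factor $\ln n$. Let $b_j\ge0$ be the largest integer with $2^{b_j}\le1+32^{-j}n/S$.

**Lemma 2.** *For each $j\ge1$ there are vectors $\boldsymbol v_1^j,\dots,\boldsymbol v_n^j$ with the following properties.*

*(a) $\|\boldsymbol v_t^j-\boldsymbol u_t\|\le2^{-j}$ in all but at most $16^{-j}n$ rounds.*

*(b) For every $k\ge1$ there is a law $\rho_{j,k}$ on paths under which $\boldsymbol g_t\sim\mathcal N(2^j\boldsymbol v_t^j,\mathbf I)$ for all $t\in[n]$, and*

$$\mathrm{KL}(\rho_{j,k}\|\pi_{j,k})\le6\cdot4^jS+|b_j-2k|.$$

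*Proof.* Join $\boldsymbol u_1,\dots,\boldsymbol u_n$ by line segments, and let $\boldsymbol z_i$ be the point at arc length $i\sigma$. Let $c_t^\circ$ be the arc length up to $\boldsymbol u_t$, divided by $\sigma$ and rounded down. Then

$$\|\boldsymbol z_i\|\le1,\qquad\|\boldsymbol z_i-\boldsymbol z_{i-1}\|\le\sigma,\qquad\|\boldsymbol z_{c_t^\circ}-\boldsymbol u_t\|\le\sigma,\qquad c_n^\circ\le2^jP.$$

Use blocks of length $2^{b_j}$. Let $c_t$ be the value of $c^\circ$ in the first round of the block containing $t$, and set $\boldsymbol v_t^j=\boldsymbol z_{c_t}$. At most $2^jP$ blocks contain a round with $c_t\ne c_t^\circ$. Each contains at most $2^{b_j}-1\le32^{-j}n/S$ such rounds. This proves (a).

To define $\rho_{j,k}$, fix the block length and the clock as above, and replace each $\boldsymbol\xi_i$ with $i\le c_n$ by $\boldsymbol\xi_i+2^j\boldsymbol z_i$. The marginals are then as required. By data processing and the chain rule, it suffices to add the cost of fixing the clock to the cost of the shift.

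There are at most $n/2^{b_j}\le2\cdot32^jS$ block boundaries, and the increments total at most $2^jS$. The negative log prior probability of the block length and the clock is thus at most

$$\ln3+|b_j-2k|+2\theta\cdot2\cdot32^jS+2^jS\ln(1/\theta)\le4\cdot4^jS+|b_j-2k|,$$

where we used $j\le2^{j-1}$. Since $\|\boldsymbol z_i-(1-\sigma)\boldsymbol z_{i-1}\|\le2\sigma$, the shift costs

$$\frac{4^j\|\boldsymbol z_0\|^2}2+\sum_{i=1}^{c_n}\frac{4^j\|\boldsymbol z_i-(1-\sigma)\boldsymbol z_{i-1}\|^2}{2(2\sigma-\sigma^2)}\le\frac{4^j}2+2^jP\cdot\frac2\sigma\le2\cdot4^jS.\qquad\square$$

We now measure how much scale $j$ disagrees with the comparator. Put $\delta_t^0=1$, and for $j\ge1$ put

$$\delta_t^j=\mathbb E_{\rho_{j,k}}\big[1-s_ty_t\operatorname{sign}(\boldsymbol g_t^\top\boldsymbol x_t)\big]=2\bar\Phi\big(2^js_ty_t\boldsymbol x_t^\top\boldsymbol v_t^j\big)\in[0,2].$$

This does not depend on $k$. Define

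$$W_j^\pm=\sum_{t:\,s_t=\pm1}\delta_t^j,\qquad W_j=W_j^++W_j^-,\qquad Z_j=W_j^+-W_j^- .$$

In particular, $W_0=n$ and $Z_0=\sum_ts_t$. We set $W_{-1}=0$.

**Lemma 3.** *For $j\ge1$, let $D_j=Z_{j-1}-Z_j$ and $U_j=W_j+W_{j-1}+16^{-j}n+4^jS$. Then*

$$4G_j\ge D_j+|D_j|-228\cdot2^j\sqrt{SU_j}-32\cdot2^{-j}\sqrt n.$$

*Proof.* Choose the integer $k\ge1$ with $4U_j\le4^{k+j}S<16U_j$. Take $\rho=\rho_{j,k}\otimes\rho_{j-1,k}$, omitting the second factor if $j=1$. By the definition of $\delta_t^j$,

$$\mathbb E_\rho[y_ta_t]=s_t(\delta_t^{j-1}-\delta_t^j)/2 .$$

Comparing both signs in $a_t$ with $s_ty_t$ gives $\mathbb E_\rho a_t^2\le\mathbb E_\rho|a_t|\le(\delta_t^j+\delta_t^{j-1})/2$. Hence $\mathbb E_\rho\sum_ty_ta_t=D_j/2$ and $\mathbb E_\rho\sum_ta_t^2\le U_j/2$.

Let $\nu=1+n/S$. Since $W_i\le2n$ for all $i$, we have $64^{-j}\nu\le U_j/(4^jS)\le2\nu$. Therefore $2-6j\le2k-\log_2\nu\le5$. For $1\le i\le j$ we also have $-5j-1\le b_i-\log_2\nu\le0$. It follows that $|b_i-2k|\le11j\le3\cdot4^j$, and Lemma 2 gives

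$$\mathrm{KL}(\rho\|\pi)+j\ln2\le14\cdot4^jS.$$

By Lemma 1 and the choice of $k$,

$$G_{j,k}\ge\frac{D_j}2-\frac{\lambda U_j}2-\frac{14\cdot4^jS}\lambda\ge\frac{D_j}2-57\cdot2^j\sqrt{SU_j}.$$

The second part of Lemma 1 gives $G_j\ge\max\{G_{j,k},0\}-8\cdot2^{-j}\sqrt n$. The claim follows because $2\max\{D_j,0\}=D_j+|D_j|$. □

The last lemma relates the disagreements to the profile. It charges the Gaussian tail of each scale to the preceding scale.

**Lemma 4.** *Let $\eta=10^{-12}$. There is a universal constant $K\ge2$ such that, for all $j\ge0$,*

$$W_j^\pm\le2N^\pm(K2^{-j})+\eta\,(W_{j-1}+8^{-j}n).$$

*Proof.* The ratio $\bar\Phi(z-1)/\bar\Phi(z/2+1)$ tends to zero as $z\to\infty$. Choose $K\ge34/\eta$ so that it is at most $\eta$ for all $z\ge K$.

Rounds with $|m_t|\le K2^{-j}$ contribute at most $2N^\pm(K2^{-j})$. If $2^j\le K$ there are no other rounds, so assume $2^j>K$. The exceptional rounds of Lemma 2(a) at scales $j$ and $j-1$ contribute at most $34\cdot16^{-j}n\le\eta8^{-j}n$. In every remaining round, $z=2^j|m_t|$ exceeds $K$, and

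$$\delta_t^j\le2\bar\Phi(z-1)\le2\eta\,\bar\Phi(z/2+1)\le\eta\,\delta_t^{j-1}.\qquad\square$$

These lemmas yield the upper half of the main result.

**Theorem 1.** *There is a universal constant $C$ such that, in every dimension, for every data sequence, every $(\Gamma,P)$ and every comparator obeying $(\Gamma,P)$, Algorithm 1 satisfies*

$$\text{D-Regret}\le C\,\Psi(\Gamma,P).$$

*Proof.* By Eqn. (3) the regret is at most $T_+$, so we may assume $\kappa<T_+$. Then $\kappa+1>S\ge1$, which gives $\kappa\ge1$ and $S\le2\kappa$.

Let $J\ge0$ be the first scale with $W_J^+\le4^JS$. It exists because $W_j\le2n$. Put

$$B=4^JS,\qquad Q=\max_{0\le j\le J}|Z_j|,\qquad H=\sum_{j=0}^J2^j\sqrt{SW_j}.$$

Note that $H\ge\sqrt{Sn}$.

*Step 1: telescoping.* In Eqn. (6), apply Lemma 3 for $j\le J$. For $j>J$, use the bound $4G_j\ge-32\cdot2^{-j}\sqrt n$ from Lemma 1. This gives

$$2\,\text{D-Regret}\le Z_J-\sum_{j=1}^J|D_j|+228\sum_{j=1}^J2^j\sqrt{SU_j}+32\sqrt n.$$

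Since $Q\le|Z_J|+\sum_{j\le J}|D_j|$, the first two terms total at most $2W_J^+-Q\le2B-Q$. Splitting the square roots gives $\sum_{j=1}^J2^j\sqrt{SU_j}\le4H+2B$. Therefore

$$2\,\text{D-Regret}\le1000\,(H+B)-Q.\tag{7}$$

*Step 2: bounding $H$.* For $0\le j\le J$, Lemma 4 gives

$$W_j=|Z_j|+2\min\{W_j^+,W_j^-\}\le Q+4\mu(K2^{-j})+2\eta\,(W_{j-1}+8^{-j}n).$$

Take square roots, multiply by $2^j\sqrt S$, and sum. With $A=\sum_{j=0}^J2^j\sqrt{S\mu(K2^{-j})}$, we obtain

$$H\le2\sqrt{BQ}+2A+6\sqrt{2\eta}\,H.$$

To bound $A$, use $\sqrt\mu\le\sqrt\kappa+\sum_{\kappa<i\le\mu}i^{-1/2}$. If $i\le\mu(K2^{-j})$, then $2^j\le2K/(\gamma_i^++\gamma_i^-)$. For fixed $i$, these powers $2^j$ sum to at most $4K/(\gamma_i^++\gamma_i^-)$. Thus

$$A\le2\sqrt{B\kappa}+4K(\Psi-\kappa)\le B+4K\Psi.$$

Since $6\sqrt{2\eta}\le1/2$,

$$H\le4\sqrt{BQ}+4B+16K\Psi.\tag{8}$$

*Step 3: bounding $B$.* We claim that

$$B\le8K^2\kappa+13\sqrt\eta\,H.\tag{9}$$

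If $J=0$, then $B=S\le2\kappa$. Otherwise put $\gamma=K2^{1-J}$. The definition of $H$ gives $W_{J-2}\le16H^2/B$ and $8^{1-J}n\le4H^2/B$. By the minimality of $J$ and Lemma 4,

$$B/4<W_{J-1}^+\le2N^+(\gamma)+20\eta H^2/B.$$

If the last term is at least $B/8$, then $B\le13\sqrt\eta H$. If it is not, then $N^+(\gamma)>B/16\ge B/(4K^2)=S/\gamma^2$. In this case $\kappa+1\le S/\gamma^2$ would imply $\gamma_{\kappa+1}^+\le\gamma$ and hence $(\kappa+1)(\gamma_{\kappa+1}^+)^2\le S$, contradicting the definition of $\kappa$. So $B/(4K^2)<\kappa+1\le2\kappa$, which proves Eqn. (9).

*Step 4: cancellation.* Insert $4\sqrt{BQ}\le Q/2000+8000B$ into Eqn. (8), and then apply Eqn. (9). Since $8005\cdot13\sqrt\eta\le1/2$,

$$H+B\le\frac Q{2000}+8005B+16K\Psi\le\frac Q{2000}+\frac H2+10^5K^2\Psi.$$

Hence $1000(H+B)\le Q+2\cdot10^8K^2\Psi$. Substituting this into Eqn. (7) cancels $Q$ and completes the proof. □

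The constant is very large, and we have not tried to reduce it. Algorithm 1 takes no parameters, so Theorem 1 holds at all times and for all comparators at once.

### Lower Bound

We use random labels, as in Ben-David, Pál, and Shalev-Shwartz (2009). The difficulty is to make the scales add. If each scale had its own coordinates, the scales would have to share the unit norm of the comparator. That yields only the Euclidean norm of their contributions, whereas Eqn. (2) requires their sum.

The construction below reuses the same norm at every scale. The fine scales fix only the relative signs of pairs of directions, and the common sign of each pair stays free for the coarser scales.

**Theorem 2.** *Let $\Gamma$ be any profile, $P\ge0$ and $d\ge T$. For every learner there are a data sequence and a comparator obeying $(\Gamma,P)$ with*

$$\text{D-Regret}\ge\Psi(\Gamma,P)/628.$$

*Proof.* We may assume $T_+\ge1$, so that $\kappa\ge1$. Let $\mathcal R$ be the learner's worst regret over comparators obeying $(\Gamma,P)$. We give three random constructions. In each, every label is a fair sign independent of the past and of the current instance. By Eqn. (3), the expected regret is then $\frac12\mathbb E\sum_ts_t$.

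Each construction has at most $R=1+\lfloor P/2\rfloor$ epochs, and the comparator is constant within an epoch. Its path length is at most $2(R-1)\le P$. Note that $S/3\le R\le S$.

*The term $\kappa$.* Let $\gamma=\gamma_\kappa^+$. In each epoch present $\lfloor\gamma^{-2}\rfloor$ orthonormal instances, but stop the game once it has $\kappa$ rounds. The comparator of an epoch is $\gamma\sum_ty_t\boldsymbol x_t$, summed over that epoch. It has norm at most 1 and all its margins equal $\gamma$, so the profile is obeyed. Since $R\lfloor\gamma^{-2}\rfloor\ge S/(6\gamma^2)\ge\kappa/6$, we get

$$\kappa\le12\,\mathcal R.\tag{10}$$

If $\kappa\ge T_0$ we are done, so assume $\kappa<T_0$.

*Grouping the ranks.* Define $J\ge0$ by $2^{-J-1}<\bar\gamma_{\kappa+1}\le2^{-J}$. Put

$$n_J=\mu(2^{-J}),\qquad n_j=\mu(2^{-j})-\mu(2^{-j-1})\quad(0\le j<J).$$

Every rank $i$ with $\kappa<i\le T_0$ has $\bar\gamma_i\in(2^{-j-1},2^{-j}]$ for some $j\le J$. At most $n_j$ ranks correspond to a given $j$, and they contribute at most $4\cdot2^j\sqrt{Sn_j}$ to $\Psi$.

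Call $j$ *heavy* if $n_j\ge4^jS$. The scale $J$ is heavy, because $n_J\ge\kappa+1>S/(\gamma_{\kappa+1}^+)^2\ge4^JS$. Over the scales that are not heavy, the terms $2^j\sqrt{Sn_j}$ sum to at most $\sum_{j<J}4^jS\le2^J\sqrt{Sn_J}$. Therefore

$$\Psi\le\kappa+8\sum_{j\text{ heavy}}2^j\sqrt{Sn_j}.\tag{11}$$

*The scales 0 and 1.* We have $T_0\ge n_J\ge R$. In each epoch present one fixed instance $\lfloor T_0/R\rfloor$ times. Let the comparator be that instance multiplied by a majority label of the epoch. There are at most $T_0$ rounds and all margins are $\pm1$, so the profile is obeyed. The expected regret is at least

$$\frac R2\sqrt{\lfloor T_0/R\rfloor/2}\ge\frac{\sqrt{RT_0}}4\ge\frac{\sqrt{ST_0}}7.$$

The terms with $j\le1$ in the sum of Eqn. (11) thus total at most $3\sqrt{ST_0}\le21\mathcal R$.

*All other scales at once.* Suppose $J\ge2$. Each epoch starts with a unit vector $\boldsymbol e_0$ and an orthonormal family of $4^J/8$ vectors orthogonal to it. This is possible because $4^J/8+1\le4^J\le T$. We repeatedly halve the family until one vector remains.

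When the family has size $M$, split it into pairs. For each pair $(\boldsymbol z,\boldsymbol z')$ define

$$\boldsymbol z^\pm=\frac{\boldsymbol z\pm\boldsymbol z'}{\sqrt2},\qquad \boldsymbol x^\pm=\frac{\pm\sqrt{2M}\,\boldsymbol z^+-\boldsymbol e_0}{\sqrt{2M+1}}.$$

Let $\tau=\lfloor n_j/(RM)\rfloor$ if $M=4^j/8$ for a heavy $j\ge2$, and let $\tau=0$ otherwise. Present each of the unit vectors $\boldsymbol x^+$ and $\boldsymbol x^-$ exactly $\tau$ times, and let $Y^+$ and $Y^-$ be the sums of their labels. Replace the pair by $\boldsymbol z^-$ if $Y^++Y^-<0$, and by $\boldsymbol z^+$ otherwise. The new family is again orthonormal.

Let $\boldsymbol z^\star$ be the last remaining vector. Draw an independent fair sign $\zeta$, and let the comparator of the epoch be the unit vector

$$\boldsymbol u=(\boldsymbol e_0+\zeta\boldsymbol z^\star)/\sqrt2 .$$

By backward induction, $\boldsymbol z^\star$ equals $M^{-1/2}$ times a signed sum of the family of size $M$, for every $M$. Consider a pair processed at size $M$. There are two cases.

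- If $\boldsymbol z^-$ was kept, then $\boldsymbol z^+$ is orthogonal to the next family and hence to $\boldsymbol z^\star$. Both values $\boldsymbol u^\top\boldsymbol x^\pm$ equal $-1/\sqrt{4M+2}$. The pair contributes $-(Y^++Y^-)$ to $\sum_ts_t$.
- If $\boldsymbol z^+$ was kept, then its inner product with $\boldsymbol z^\star$ is $\pm\sqrt{2/M}$. The values $\boldsymbol u^\top\boldsymbol x^\pm$ are $1/\sqrt{4M+2}$ and $-3/\sqrt{4M+2}$, in an order that $\zeta$ reverses. The pair contributes $\pm(Y^+-Y^-)$, which has mean zero given all the labels.

The expected contribution of the pair is therefore $\frac12\mathbb E|Y^++Y^-|\ge\sqrt\tau/2$.

Over all epochs, scale $j$ uses $RM\tau\le n_j$ rounds. Each of them has $|m_t|\ge1/\sqrt{4M+2}\ge2^{-j}$. The number of rounds with $|m_t|\le\gamma$ is thus at most $\sum_{j\le J:\,2^{-j}\le\gamma}n_j\le\mu(\gamma)$, and the profile is obeyed.

For heavy $j$ we have $\tau\ge n_j/(2RM)$. With $M=4^j/8$ in each term,

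$$\mathcal R\ge\frac12\sum_{j\ge2\text{ heavy}}\frac{RM}2\cdot\frac12\sqrt{\frac{n_j}{2RM}}=\frac1{32}\sum_{j\ge2\text{ heavy}}2^j\sqrt{Rn_j}\ge\frac1{56}\sum_{j\ge2\text{ heavy}}2^j\sqrt{Sn_j}.$$

Together with Eqns. (10) and (11), this gives $\Psi\le\big(12+8(21+56)\big)\mathcal R=628\,\mathcal R$. Each construction has finitely many outcomes, so one of them attains the bound. □

Theorems 1 and 2 show that $\Psi$ is the dimension-free minimax dynamic regret, up to universal constants. They also show that knowing the margin distribution and the drift in advance improves the regret by at most a constant factor.

### Excess Risk

We now let the examples be independent with $(\boldsymbol x_t,y_t)\sim\mathcal D_t$. Like Besbes, Gur, and Zeevi (2015) and Zhang, Zhao, and Jin (2020), we restrict the function variation and leave the comparator's movement free. The functions here are the margin distributions themselves:

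$$f_t(\boldsymbol w,\gamma)=\Pr_{\mathcal D_t}[y\boldsymbol w^\top\boldsymbol x\le\gamma],\qquad V_T=\sum_{t\in[T-1]}\ \sup_{\|\boldsymbol w\|\le1,\ \gamma\in\mathbb R}|f_{t+1}(\boldsymbol w,\gamma)-f_t(\boldsymbol w,\gamma)|.$$

Each term is at most the total variation distance between $\mathcal D_t$ and $\mathcal D_{t+1}$. Let $\boldsymbol w_1^\star,\dots,\boldsymbol w_T^\star$ be deterministic vectors in the unit ball that satisfy the soft margin condition

$$\Pr_{\mathcal D_t}\big[|\boldsymbol x^\top\boldsymbol w_t^\star|\le\gamma\big]\le(2\gamma)^\alpha\qquad\text{for all }\gamma>0.\tag{12}$$

Nothing is assumed about the label noise. The cumulative excess risk is the expected number of mistakes minus $\sum_tf_t(\boldsymbol w_t^\star,0)$.

**Theorem 3.** *Let $\alpha>0$ with $\alpha\ne2$, let $p=\min\{\frac\alpha{\alpha+2},\frac12\}$, and let $0\le V\le T$. If $V_T\le V$ and Eqn. (12) holds, the cumulative excess risk of Algorithm 1 is*

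$$O\Big(T^{1-p}+T^{\frac1{1+p}}V^{\frac p{1+p}}\Big),$$

*with a constant depending only on $\alpha$. For $d>T$ this order is minimax optimal.*

*Proof.* For $R\in[T]$, cut $[T]$ into at most $R$ intervals, each with internal variation at most $V/R$. On each interval, let $\boldsymbol u_t$ be the $\boldsymbol w_i^\star$ of that interval with the smallest risk $f_i(\boldsymbol w_i^\star,0)$. Then $S\le2R$ and

$$f_t(\boldsymbol u_t,0)\le f_t(\boldsymbol w_t^\star,0)+\frac VR,\qquad \mathbb E\,|\{t:|m_t|\le z\}|\le T\min\{2z,1\}^\alpha+\frac{2TV}R.$$

Apply Theorem 1 to the realized profile, followed by Eqn. (4) and Jensen's inequality. Since $\sqrt{TV}/\gamma\le TV/R+R/\gamma^2$, the excess risk is at most a constant times

$$\frac{TV}R+T\gamma^\alpha+\frac R{\gamma^2}+\sqrt{RT}\int_\gamma^\infty\frac{\min\{2z,1\}^{\alpha/2}}{z^2}\,dz.$$

For $\gamma=(R/T)^{1/(\alpha+2)}$ this is $O\big(TV/R+T(R/T)^p\big)$. Taking $R=\max\{1,\lceil T(V/T)^{1/(1+p)}\rceil\}$ proves the upper bound.

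For the lower bound, use epochs of length $\Delta=\min\{T,\lceil(T/V)^{1/(1+p)}\rceil\}$, with $\Delta=T$ if $V=0$. Put $\varepsilon=\Delta^{-p}$. In both constructions below, consecutive epochs differ by at most $\varepsilon$ in total variation. Hence $V_T=0$ if $\Delta=T$, and $V_T\le\varepsilon T/\Delta\le V$ otherwise. It suffices to force an excess risk of $\Omega(\varepsilon T)$, which has the claimed order. Let $\boldsymbol e_0,\boldsymbol e_1,\dots$ be orthonormal.

Suppose $\alpha<2$. Put $\gamma=\frac12\Delta^{-1/(\alpha+2)}$ and $M=\lceil\varepsilon\Delta\rceil\le1/(2\gamma^2)$. Spread mass $\varepsilon=(2\gamma)^\alpha$ uniformly over $\boldsymbol e_1,\dots,\boldsymbol e_M$, with fair labels $\zeta_i$ drawn once per epoch. Put the remaining mass on $(\boldsymbol e_0,1)$. The vector $\boldsymbol e_0/\sqrt2+\gamma\sum_i\zeta_i\boldsymbol e_i$ lies in the unit ball, has zero risk, and satisfies Eqn. (12). In round $\ell$ of an epoch, the instance is one of $\boldsymbol e_1,\dots,\boldsymbol e_M$ not yet seen in that epoch with probability at least $\varepsilon(1-(\ell-1)/\Delta)$. Every learner thus makes at least $\varepsilon T/4$ mistakes in expectation.

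Suppose $\alpha>2$. Always present $\boldsymbol e_0$, with label mean $\zeta\varepsilon/4$, where $\zeta$ is a fair sign drawn once per epoch. Take $\boldsymbol w_t^\star=\zeta\boldsymbol e_0$. The two possible laws of the labels of an epoch have relative entropy at most $\Delta\varepsilon^2/6=1/6$. Pinsker's inequality gives $\mathbb E[\zeta q_t]\le1/2$. The excess risk per round is therefore $\varepsilon(1-\mathbb E[\zeta q_t])/8\ge\varepsilon/16$. □

For $\alpha>2$ the rate is $\sqrt T+T^{2/3}V^{1/3}$. This matches the rate that Besbes, Gur, and Zeevi (2015) found for convex losses with a known variation budget. Here it holds for the 0-1 loss, in every dimension, with no hard margin and with $V$ unknown.

## Examples

Table 1 evaluates Eqn. (2) on several profiles and compares it with Eqn. (1).

In the first two rows there are $L\le T_+$ errors, and $S/\gamma^2\le T_+$. Then $\kappa=\lfloor S/\gamma^2\rfloor$ and the denominators in Eqn. (2) are constant.

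In the last three rows, $T$ is even, $S\le T$, and $\gamma_i^\pm=(2i/T)^{1/\alpha}$ for $i\le T/2$. About $T\gamma^\alpha$ margins then lie within $\gamma$ of zero. Here $\kappa\asymp T(S/T)^{\alpha/(\alpha+2)}$, and the sum in Eqn. (2) has order $\sqrt S\,T^{1/\alpha}\sum_{\kappa<i\le T/2}i^{-1/2-1/\alpha}$.

Table 1: Orders of the regret, with $S=1+P$. Constants may depend on $\alpha$.

| Margin profile | Single threshold, Eqn. (1), for $P=0$ | Minimax regret, for every $P$ |
|---|---|---|
| $\gamma_i^+=\gamma_i^-=\gamma$ | $1/\gamma^2+\sqrt L/\gamma$ | $S/\gamma^2+\sqrt{SL}/\gamma$ |
| $\gamma_i^+=\gamma,\ \gamma_i^-=1/2$ | $1/\gamma^2+\sqrt L/\gamma$ | $S/\gamma^2+\sqrt{SL}$ |
| Power law, $\alpha<2$ | $T^{(\alpha+2)/(2\alpha+2)}$ | $T^{2/(\alpha+2)}S^{\alpha/(\alpha+2)}$ |
| Power law, $\alpha=2$ | $T^{2/3}$ | $\sqrt{ST}\,\ln(eT/S)$ |
| Power law, $\alpha>2$ | $T^{(\alpha+2)/(2\alpha+2)}$ | $\sqrt{ST}$ |

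The first row recovers the order of Novikoff's bound when $L=P=0$. The second shows that the cost of noise does not depend on $\gamma$ when the errors are far from the boundary. For every power law, a single threshold loses a polynomial factor. In particular, uniformly spread margins ($\alpha=1$) give $T^{2/3}$ in place of $T^{3/4}$. At $\alpha=2$ all scales contribute equally, and Theorem 2 shows that the full logarithm is necessary.

## Conclusions

We have determined, up to universal constants, how the margin distribution and the drift of a linear comparator govern the regret of online classification. The answer is the rank sum in Eqn. (2), and one parameter-free algorithm attains it for every profile.

Two questions remain open. The lower bound uses high dimension, and the corresponding formula for a fixed dimension is unknown. Also, our algorithm integrates nonconvex weights over Gaussian paths, and it would be useful to know for which profiles the same regret can be attained in polynomial time.

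## References

Audibert, J.-Y., and Bousquet, O. 2007. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* 8.

Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. In *COLT*.

Besbes, O.; Gur, Y.; and Zeevi, A. 2015. Non-stationary stochastic optimization. *Operations Research* 63(5).

Cavallanti, G.; Cesa-Bianchi, N.; and Gentile, C. 2007. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning* 69.

Cesa-Bianchi, N., and Lugosi, G. 1999. On prediction of individual sequences. *Annals of Statistics* 27(6).

Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Cutkosky, A. 2019. Combining online learning guarantees. In *COLT*.

Cutkosky, A., and Orabona, F. 2018. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*.

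Even-Dar, E.; Kearns, M.; Mansour, Y.; and Wortman, J. 2008. Regret to the best vs. regret to the average. *Machine Learning* 72.

Filmus, Y.; Hanneke, S.; Mehalel, I.; and Moran, S. 2023. Optimal prediction using expert advice and randomized Littlestone dimension. In *COLT*.

Gaillard, P., and Gerchinovitz, S. 2015. A chaining algorithm for online nonparametric regression. In *COLT*.

Gao, W., and Zhou, Z.-H. 2013. On the doubt about margin explanation of boosting. *Artificial Intelligence* 203.

Garg, A.; Har-Peled, S.; and Roth, D. 2002. On generalization bounds, projection profile, and margin distribution. In *ICML*.

Herbster, M., and Warmuth, M. K. 2001. Tracking the best linear predictor. *Journal of Machine Learning Research* 1.

Koltchinskii, V., and Panchenko, D. 2002. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics* 30(1).

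Langford, J., and Shawe-Taylor, J. 2002. PAC-Bayes and margins. In *NIPS*.

Larsen, K. G., and Schalburg, N. 2025. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

Livni, R., and Singla, S. 2026. Adversarial online classification with a preview. arXiv:2608.29503.

Ma, M.; Cao, G.; Diakonikolas, J.; and Diakonikolas, I. 2026. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149.

Montasser, O.; Shetty, A.; and Zhivotovskiy, N. 2025. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv:2504.10598.

Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*.

Rakhlin, A.; Sridharan, K.; and Tewari, A. 2015. Online learning via sequential complexities. *Journal of Machine Learning Research* 16.

Schapire, R. E.; Freund, Y.; Bartlett, P.; and Lee, W. S. 1998. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics* 26(5).

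Szarek, S. J. 1976. On the best constants in the Khinchin inequality. *Studia Mathematica* 58.

Vovk, V. 1999. Derandomizing stochastic prediction strategies. *Machine Learning* 35.

Zhang, L.; Lu, S.; and Zhou, Z.-H. 2018. Adaptive online learning in dynamic environments. In *NeurIPS*.

Zhang, T.; Zhao, P.; and Jin, H. 2020. Optimal margin distribution learning in dynamic environments. In *AAAI*.

Zhang, T., and Zhou, Z.-H. 2019. Optimal margin distribution machine. *IEEE Transactions on Knowledge and Data Engineering*.
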